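# A Rearrangement Theorem for Convex Programs over Finite Dimensional Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem with countably many constraints can be approximated by imposing the constraints one at a time. If the problem has several optimal solutions, the optima of these relaxations may oscillate. We ask whether renumbering the constraints can always restore convergence. For a feasible problem with closed convex constraints and a fixed continuous quasiconvex cost on a compact convex subset of $\mathbb R^d$, we prove that it can: under a suitable ordering, the optimal sets of the relaxations converge in the sense of Kuratowski. No uniqueness assumption or constraint qualification is needed, and one ordering serves any given countable family of costs. The proof combines the theorems of Helly and Ramsey and is not constructive. The property characterizes finite dimension among compact convex sets in metrizable locally convex spaces. When the finite relaxations have unique optima, the attainable limits form an analytic set, and every non-empty analytic subset of $[0,1]^k$ arises from a convex program in $k+2$ variables. We also give a sufficient condition that needs neither convexity nor finite dimension, and a stationary, discounted, three-state infinite horizon problem for which every ordering fails.

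**Keywords:** semi-infinite programming, policy convergence, rearrangement, Ramsey's theorem, infinite horizon optimization

**AMS subject classification:** primary 90C34; secondary 90C25, 05D10

## 1. Introduction

Let $c$ be a continuous function on a compact metric space $Y$, and let $K_1,K_2,\ldots$ be closed subsets of $Y$ with a common point. We study the problem
$$\min\{c(x):\ x\in K_n,\ \forall n\in\mathbb N\} \tag{$P$}$$
through its relaxations
$$\min\{c(x):\ x\in K_n,\ \forall n\in F\}, \tag{$P_F$}$$
where $F$ is a finite subset of $\mathbb N$.

Schochetman and Smith [16, example 2.6] treat the $(P_F)$ as a net directed by inclusion. To obtain an algorithm they pass to a cofinal sequence, such as $F=\{1,\ldots,n\}$ [16, example 3.1]. The net does not depend on how the constraints are numbered, but this sequence does. This raises the following question.

*If the net of approximating optima diverges, can the constraints be renumbered so that the optima converge when the constraints are imposed one at a time?*

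The situation resembles that of a conditionally convergent series, whose net of finite sums diverges although suitable sequences of partial sums converge (see Kadets and Kadets [6] for the theorems of Riemann, Lévy and Steinitz). As with series, the difficulty comes from adding one term at a time. Compactness always supplies a convergent subsequence of optima. But an optimum is typically determined by several constraints, and when these are replaced singly, the intermediate optima are determined by mixtures of old and new ones.

Earlier convergence results take the approximating problems as given. Accumulation points of approximating optima are optimal, so a unique optimum of $(P)$ implies convergence. See Schochetman and Smith [15,16] and, for semi-infinite programs, Reemtsen [10] and Hettich and Kortanek [5]. Still [18] gives rates at strict minimizers, and Cánovas et al. [2] relate solving strategies to well-posedness. For multiple optima, tie-breaking rules select a convergent sequence *provided* the optimal sets converge (Schochetman and Smith [14], Ryan, Bean and Smith [12]; see also [13]). We have not found the choice of ordering studied in this literature. Our main result shows that, for convex problems on compact convex subsets of $\mathbb R^d$, this choice alone can always make the optimal sets converge.

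The results concern existence. The ordering depends on the entire family of constraints, and we do not give a procedure for computing it or a stopping rule.

Section 2 fixes the notation and gives a first example. In section 3 we prove a combinatorial theorem on enumerating $\mathbb N$. In section 4 we deduce the rearrangement theorem and show that it fails on every infinite dimensional compact convex set in a metrizable locally convex space. Section 5 determines which sets of limits can occur. Section 6 treats problems without convexity and gives the infinite horizon counterexample.

## 2. Problem formulation and unconditional convergence

Let $I$ be the family of finite subsets of $\mathbb N=\{1,2,\ldots\}$. Put $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$. For any $F\subseteq\mathbb N$, finite or not, let $X_F=\bigcap_{n\in F}K_n$, with $X_\emptyset=Y$. Let $c_F^*$ be the minimum of $c$ on $X_F$, and let $X_F^*$ be the set of minimizers. We omit the subscript when $F=\mathbb N$, and we assume throughout that $X\neq\emptyset$.

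For subsets $A_n$ of $Y$, the set $\liminf A_n$ consists of the points each of whose neighborhoods meets all but finitely many $A_n$. The set $\limsup A_n$ is defined likewise, with "infinitely many". The sequence *converges* (Kuratowski) if the two sets agree.

An *ordering* is a permutation $\sigma$ of $\mathbb N$, and we write $\sigma[n]=\{\sigma(1),\ldots,\sigma(n)\}$. We call $\sigma$ *convergent* if the sets $X^*_{\sigma[n]}$ converge. This is convergence of the approximation algorithm $\{X^*_{\sigma[n]}\}$ as defined in [16, section 3].

Some statements will use the following condition.

**(U)** For every non-empty $F\in I$, the problem $(P_F)$ has a unique optimal solution $x_F$.

Condition (U) allows $(P)$ itself to have many optimal solutions. Under (U), an ordering $\sigma$ is convergent exactly when the points $x_{\sigma[n]}$ converge.

A *unit chain* is a sequence $F_1\subseteq F_2\subseteq\cdots$ in $I$ with union $\mathbb N$ and with $|F_{k+1}\setminus F_k|\le1$ for all $k$. Listing its elements as they appear gives an ordering $\sigma$ such that $\sigma[n]$ belongs to the chain for all large $n$. It therefore suffices to construct unit chains.

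The first lemma is a case of [16, theorem 2.9].

**Lemma 2.1.** If $F_1\subseteq F_2\subseteq\cdots$ have union $G$, then $\emptyset\ne\limsup X^*_{F_k}\subseteq X_G^*$. In particular, if $X_G^*=\{x\}$, then each neighborhood of $x$ contains $X^*_{F_k}$ for all large $k$.

*Proof.* A point of $\limsup X^*_{F_k}$ lies in $K_n$ for every $n\in G$. Its cost is at most $c_G^*$, because $c^*_{F_k}\le c_G^*$ for all $k$. The remaining assertions follow from compactness. □

**Proposition 2.2.** Under (U), all orderings are convergent if and only if the net $\{x_F\}$ converges.

*Proof.* If the net converges, so does every cofinal sequence. Otherwise, by compactness, the net has two distinct cluster points. Choose $F_1\subseteq F_2\subseteq\cdots$ with $[k]\subseteq F_k$ so that $x_{F_k}$ is within $1/k$ of the first point for odd $k$ and of the second for even $k$. An ordering that lists $F_1$, then $F_2\setminus F_1$, and so on, is not convergent. □

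Thus the well-posedness condition of [16], that the net have a single cluster point, corresponds to unconditional convergence. The next example shows conditional convergence.

**Example 2.3** (A linear program in the plane). Let $Y=[-1,1]^2$, $c(y)=y_2$, and
$$K_n=\big\{y\in Y:\ y_2\ge4^{-n}\big((-1)^ny_1-2\big)\big\}.$$
Then $X^*=[-1,1]\times\{0\}$. The $K_n$ decrease, so
$$x_F=\big((-1)^{n+1},\,-3\cdot4^{-n}\big),\qquad n=\max F.$$
The natural ordering diverges. The ordering $2,1,4,3,\ldots$ gives the limit $(-1,0)$, and $1,3,2,5,4,\ldots$ gives $(1,0)$.

**Remark.** In [16] the cost may vary with $F$, subject to uniform convergence. No rearrangement theorem holds in that generality: take $K_n=Y=[0,1]$, $c=0$ and $c_F(y)=(-1)^{|F|}y/(|F|+1)$. This is why we keep the cost fixed.

## 3. Staggered orderings

This section is purely combinatorial. Let $\preceq$ be a total preorder on $I$, with equivalence $\sim$ and strict part $\prec$. Let $\chi:I\to\{0,1\}$, and let $h\ge0$ be an integer. We call $(\preceq,\chi)$ a *test of order $h$* if:

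1. $F\subseteq G$ implies $F\preceq G$;
2. every $F\in I$ has a subset $B$, called a *basis* of $F$, with $|B|\le h$ and $B\sim F$;
3. $F\sim G$ implies $\chi(F)=\chi(G)$.

A *test* is a test of some finite order. The first two conditions are the monotonicity and bounded basis size of the LP-type problems of Sharir and Welzl [17]; their locality axiom is not needed here. For a test of order $0$, the function $\chi$ is constant. We will often use the following consequence of condition 1:
$$B\text{ a basis of }F\ \text{ and }\ B\subseteq G\subseteq F\quad\Longrightarrow\quad G\sim F. \tag{3.1}$$

Our aim is an ordering along which $\chi$ is eventually constant. The plan is to insert the elements of one sparse set far ahead of all others, those of a second set behind the first but far ahead of the rest, and so on. With suitable sets, the remaining elements can occupy fewer and fewer places in a basis, and finally none.

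For $S\subseteq\mathbb N$ put $S(k)=S\cap[k]$. We say that $S$ *stabilizes* a test if, for all $F,G\in I$, both $\chi(F\cup S(k))$ and the truth value of $F\cup S(k)\preceq G\cup S(k)$ are constant for large $k$. The *derived test* is then defined by
$$\chi'(F)=\lim_k\chi\big(F\cup S(k)\big),\qquad F\preceq'G\iff F\cup S(k)\preceq G\cup S(k)\ \text{ for all large }k.$$
A finite set stabilizes every test.

**Lemma 3.1.** If $S$ stabilizes a test of order $h$, then $(\preceq',\chi')$ is a test of order $h$.

*Proof.* Each instance of totality, transitivity, condition 1 or condition 3 involves finitely many sets, and so passes to the limit. For condition 2, fix $F$ and take $k$ so large that all comparisons between subsets of $F$ have reached their final values. If $B$ is a basis of $F\cup S(k)$, then $(B\cap F)\cup S(k)\sim F\cup S(k)$ by (3.1). Hence $B\cap F\sim'F$. □

Ramsey's theorem [9] states that if the $r$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $r$-element subsets of one color.

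**Lemma 3.2.** Given countably many tests, every infinite $M\subseteq\mathbb N$ has an infinite subset that stabilizes all of them.

*Proof.* Enumerate the triples consisting of one of the tests and two sets $F,G\in I$. We construct infinite sets $M=M_0\supseteq M_1\supseteq\cdots$ and numbers $s_t=\min M_t$, $t\ge1$.

At step $t$, consider the $t$-th triple, and let $h\ge1$ be an order of its test. Put $A=\{s_1,\ldots,s_{t-1}\}$. Color each $T\in I$ by the pair consisting of $\chi(F\cup A\cup T)$ and the truth value of
$$F\cup A\cup T\preceq G\cup A\cup T.$$
By Ramsey's theorem there is an infinite $M_t\subseteq M_{t-1}$, lying above $A$, whose $2h$-element subsets all have the same color.

Every finite $T\subseteq M_t$ with $|T|\ge2h$ has this color as well. To see this, choose bases $B_1$ of $F\cup A\cup T$ and $B_2$ of $G\cup A\cup T$. Let $T'$ be a $2h$-element subset of $T$ containing $(B_1\cup B_2)\cap T$. By (3.1), replacing $T$ by $T'$ changes the equivalence class of neither set. So $T$ and $T'$ have the same color.

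Let $S=\{s_1,s_2,\ldots\}$. For each $t$ and all large $k$, we have $S(k)=\{s_1,\ldots,s_{t-1}\}\cup T$ with $T\subseteq M_t$ and $|T|\ge2h$. Hence $S$ stabilizes every test. □

A *tower* for a family of tests is a finite or infinite sequence $S_1,S_2,\ldots$ of subsets of $\mathbb N$ such that $S_1$ stabilizes all the tests, $S_2$ stabilizes all the derived tests, and so on. We write $(\preceq^m,\chi^m)$ for a test after $m$ derivations, with $\chi^0=\chi$.

**Lemma 3.3.** Let a countable family of tests be given, and let $(\preceq,\chi)$ be a member of order $h\ge1$. There is a finite tower for the family after which this member has order $h-1$.

*Proof.* If $I$ has a $\preceq$-greatest element $F_0$, take the one-term tower $S_1=F_0$. Since $F\cup F_0\sim F_0$ for all $F$, the derived test has order $0$, and hence also order $h-1$.

Suppose there is no greatest element. Let $B_n$ be a basis of $[n]$. For every $F\in I$ we then have $F\prec B_n$ for all large $n$. In particular, $B_n\ne\emptyset$ for all $n$ in an infinite set $N_0$. For these $n$ write
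$$B_n=\{b_n^1,\ldots,b_n^h\},$$
with repetitions allowed.

We define $S_i$ and $N_i$ for $i=1,\ldots,h$ in turn. If the set $\{b_n^i:n\in N_{i-1}\}$ is finite, let $S_i$ be this set. Otherwise, use lemmas 3.1 and 3.2 to choose an infinite subset $S_i$ of it that stabilizes all the tests derived so far. In both cases
$$N_i=\{n\in N_{i-1}:\ b_n^i\in S_i\}$$
is infinite.

Fix $F\in I$, and choose $n\in N_h$ with $F\prec B_n$. Choose $k_h\ge n$ sufficiently large, then $k_{h-1}\ge n$ sufficiently large, and so on down to $k_1\ge n$. By the definition of the derived tests, this can be done so that $Z=S_1(k_1)\cup\cdots\cup S_h(k_h)$ satisfies
$$G\preceq^hG'\iff G\cup Z\preceq G'\cup Z,\qquad\forall G,G'\subseteq F. \tag{3.2}$$

Since $B_n\subseteq Z$, we have $F\prec F\cup Z$. A basis $B$ of $F\cup Z$ therefore cannot be contained in $F$, so $|B\cap F|\le h-1$. By (3.1), $(B\cap F)\cup Z\sim F\cup Z$. By (3.2), $B\cap F\sim^hF$. □

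**Theorem 3.4.** Let $(\preceq_j,\chi_j)$, $j=1,2,\ldots$, be tests, whose orders need not be bounded. There is an ordering $\sigma$ such that, for each $j$, the sequence $\chi_j(\sigma[n])$ is eventually constant.

*Proof.* Apply lemma 3.3 repeatedly until the first test has order $0$, and append the set $\{1\}$ to the tower. Continue with the derived family until the second test has order $0$, append $\{2\}$, and so on. This gives an infinite tower $S_1,S_2,\ldots$ with union $\mathbb N$. For each $j$ there are $m_j$ and $\varepsilon_j\in\{0,1\}$ such that $\chi_j^m\equiv\varepsilon_j$ for all $m\ge m_j$.

For $\ell\ge1$ and $N\ge0$, let $g_\ell(N)$ be the least integer not less than $\max(\ell,N)$ such that
$$\chi_j^{m-1}\big(F\cup S_m(k)\big)=\chi_j^m(F)\quad\text{whenever }\ 1\le j,m\le\ell,\ \ F\subseteq[N],\ \ k\ge g_\ell(N). \tag{3.3}$$
This function is non-decreasing in both $\ell$ and $N$.

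A *schedule* is a sequence $\mathbf k=(k_1,k_2,\ldots)$ of non-negative integers with finitely many non-zero terms. Put $Z_m(\mathbf k)=\bigcup_{i>m}S_i(k_i)$. Call $\mathbf k$ *$\ell$-staggered* if
$$k_m\ge g_\ell\Big(\max_{i>m}k_i\Big),\qquad m=1,\ldots,\ell.$$
For such a schedule, (3.3) gives $\chi_j^{m-1}(Z_{m-1}(\mathbf k))=\chi_j^m(Z_m(\mathbf k))$ for $j,m\le\ell$. Consequently
$$\chi_j\big(Z_0(\mathbf k)\big)=\varepsilon_j\quad\text{if $\mathbf k$ is $\ell$-staggered and }\ell\ge\max(j,m_j). \tag{3.4}$$

Define the schedule $\mathbf k^\ell$ by $k_m^\ell=0$ for $m>\ell$ and $k_m^\ell=g_\ell(k_{m+1}^\ell)$ for $m=\ell,\ldots,1$. Its terms are non-increasing, so it is $\ell$-staggered. The monotonicity of $g$ shows that $\mathbf k^\ell\le\mathbf k^{\ell+1}$ termwise, and that $\mathbf k^{\ell+1}$ is also $\ell$-staggered.

Move from $\mathbf k^\ell$ to $\mathbf k^{\ell+1}$ in unit steps, raising the first coordinate to its new value, then the second, and so on. Every intermediate schedule $\mathbf k$ is $\ell$-staggered. Indeed, suppose coordinate $i$ is being raised.

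- If $m<i$, then $k_m=k_m^{\ell+1}$, and the later coordinates are at most those of $\mathbf k^{\ell+1}$.
- If $m\ge i$, then $k_m\ge k_m^\ell$, and the later coordinates equal those of $\mathbf k^\ell$.

Concatenate these moves for $\ell=1,2,\ldots$. Each step adds at most one element to $Z_0(\mathbf k)$, and every coordinate tends to infinity. The sets $Z_0(\mathbf k)$ therefore form a unit chain. By (3.4), each $\chi_j$ is eventually equal to $\varepsilon_j$ along it. □

## 4. Rearrangement and policy convergence

In this section $Y$ is a compact convex subset of a metrizable locally convex space. We say that the constraints are *convex of rank at most $d$*, where $d\ge1$, if there are a continuous affine map $L:Y\to\mathbb R^d$ and closed convex sets $C_n\subseteq\mathbb R^d$ with $K_n=L^{-1}(C_n)$ for all $n$.

If $\dim Y\le d$, this holds for arbitrary closed convex $K_n$. It also covers infinite dimensional strategies that are constrained through the same $d$ linear functionals. Recall that $c$ is *quasiconvex* if its sublevel sets are convex.

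For closed $W\subseteq Y$ put
$$v_W(F)=\min\{c(y):\ y\in W\cap X_F\},$$
with $v_W(F)=+\infty$ if the set is empty. The next lemma is a standard consequence of Helly's theorem (compare Amenta [1]). That theorem says that finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do (Rockafellar [11, section 21]).

**Lemma 4.1.** Suppose the constraints are convex of rank at most $d$, the cost $c$ is quasiconvex, and $W$ is closed and convex. Then each $F\in I$ has a subset $G$ with $|G|\le d$ and $v_W(G)=v_W(F)$.

*Proof.* Let $r$ be the largest value of $v_W(G)$ over $G\subseteq F$ with $|G|\le d$. Then $r\le v_W(F)$, so we may assume $r<\infty$. The set $D=L(W\cap\{c\le r\})$ is convex.

Any $d+1$ or fewer of the sets $D$ and $C_n$, $n\in F$, have a common point. If $D$ is among them, this follows from the definition of $r$. If not, it follows from $X\neq\emptyset$. By Helly's theorem there is $y\in W\cap X_F$ with $c(y)\le r$. □

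**Theorem 4.2** (Rearrangement theorem). Suppose the constraints are convex of finite rank, and let countably many continuous quasiconvex costs on $Y$ be given. Then there is an ordering that is convergent for every one of these costs.

*Proof.* For each $k$, cover $Y$ by the interiors, relative to $Y$, of finitely many closed convex subsets of diameter less than $1/k$. Let $\mathcal W$ be the countable family of all these sets.

Fix one of the costs and a set $W\in\mathcal W$. Order the sets $F\in I$ lexicographically by the pair $(v_Y(F),v_W(F))$. Put $\chi(F)=1$ if $v_Y(F)=v_W(F)$, and $\chi(F)=0$ otherwise. Thus
$$\chi(F)=1\iff X_F^*\cap W\ne\emptyset.$$
Both entries of the pair are non-decreasing in $F$. If the rank is at most $d$, then the union of the two subsets that lemma 4.1 provides for $Y$ and $W$ has the same pair as $F$. So we have a test of order $2d$.

Let $\sigma$ be the ordering that theorem 3.4 gives for all these tests. Fix a cost, a point $x\in\limsup X^*_{\sigma[n]}$, and a neighborhood $V$ of $x$. Some $W\in\mathcal W$ is a neighborhood of $x$ contained in $V$. The sets $X^*_{\sigma[n]}$ meet $W$ for infinitely many $n$. By the choice of $\sigma$, they meet it for all large $n$. Hence $x\in\liminf X^*_{\sigma[n]}$. □

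**Corollary 4.3.** Let $Y\subseteq\mathbb R^d$ be compact and convex, let the $K_n$ be closed and convex, and let $c$ be continuous and quasiconvex. There is an ordering $\sigma$ for which the least-norm optimal solutions of $(P_{\sigma[n]})$ converge to an optimal solution of $(P)$.

*Proof.* We use the nearest point argument of [14]. Let $\sigma$ be convergent. The limit $D$ of the sets $X^*_{\sigma[n]}$ is non-empty, compact and convex, and it lies in $X^*$ by lemma 2.1. Every point of $D$ is a limit of points of $X^*_{\sigma[n]}$. So each cluster point of the least-norm solutions is a point of $D$ of least Euclidean norm, and there is only one such point. □

**Remarks.** (i) Under (U), theorem 4.2 gives an algorithm with exactly one algorithmically optimal solution, in the terminology of [16]. By [16, theorem 3.4], solution indices then exist, however large $X^*$ is.

(ii) Theorem 4.2 extends to convex programs with bounded integer variables. Suppose $Y\subseteq\mathbb R^d$ is a union of compact convex sets $Y_1,\ldots,Y_q$, on each of which $c$ is quasiconvex, and that $K_n=Y\cap C_n$ with $C_n$ closed and convex. Take the sets $W$ to be closed balls intersected with $Y$. Then $v_W=\min_i v_{W\cap Y_i}$, and the proof of lemma 4.1 applies to each term. The tests have order $2qd$, and the rest of the proof is unchanged.

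Theorem 4.2 cannot be extended to all linear costs at once.

**Example 4.4** (A circle of linear costs). Let $Y=[-2,2]^2\times[-1,1]$ and $e_\theta=(\cos\theta,\sin\theta)$. Put
$$K_n=\big\{(w,z)\in Y:\ \langle w,e_\theta\rangle\le1+4^{-n-2}(2+z\sin n\theta),\ \forall\theta\big\}.$$
These sets are convex and decreasing. For fixed $z$, the right side is a function $H(\theta)$ with $H+H''>0$, so it is the support function of the section of $K_n$ at height $z$. Therefore, if $\theta/\pi$ is irrational, every minimizer of $-\langle w,e_\theta\rangle$ on $X_F$ has $z=\operatorname{sign}\sin n\theta$, where $n=\max F$.

For any ordering, the successive values of $\max\sigma[k]$ form a sequence $n_1<n_2<\cdots$. By a theorem of Weyl, for any sequence of distinct integers $n_i$, the numbers $n_i\theta$ are uniformly distributed modulo $2\pi$ for almost every $\theta$ (Kuipers and Niederreiter [8, chapter 1]). Hence every ordering diverges for almost every one of these costs.

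We now turn to the converse of theorem 4.2.

**Theorem 4.5.** If $Y$ is infinite dimensional, then there are a continuous affine cost and closed convex constraints, with $X\neq\emptyset$ and satisfying (U), for which no ordering is convergent. Moreover, $x_{F_k}$ diverges for every increasing sequence $\{F_k\}$ in $I$ with union $\mathbb N$ and $\sup_k|F_{k+1}\setminus F_k|<\infty$.

*Proof.* Choose continuous linear functionals $f_j$ that separate the points of $Y$ and satisfy $|f_j|\le2^{-j}$ on $Y$. They define an affine homeomorphism of $Y$ onto a subset of $\ell^2$, so we may assume $Y\subseteq\ell^2$.

Take affinely independent points $y_0,y_1,\ldots$ of $Y$, and translate $Y$ so that $\sum_{j\ge0}2^{-j-1}y_j=0$. If $e$ lies in the linear span of the differences $y_j-y_0$, then $\eta e\in Y$ for small $|\eta|$, since only finitely many of the positive weights are perturbed. Choose orthonormal vectors $e_0,e_1,\ldots$ in this span, and positive numbers $\eta_j\downarrow0$ with $2\eta_je_j\in Y$.

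For non-empty $F\in I$, put $j(F)=\sum_{n\in F}2^{n-1}$. This numbers the non-empty finite sets bijectively by $\mathbb N$. Let $\vartheta(F)\in\{0,1\}$ be the parity of $\lfloor\sqrt{|F|}\rfloor$, and put
$$p_F=\vartheta(F)\eta_0e_0+\eta_{j(F)}e_{j(F)}\in Y,\qquad \mu_F(y)=\langle y,e_{j(F)}\rangle/\eta_{j(F)}.$$
Let $\Delta$ be the closed convex hull of the $p_F$. It contains $0$, since $\vartheta(F)=0$ for infinitely many $F$. For $y\in\Delta$ we have
$$\mu_F(y)\ge0,\qquad\sum_F\mu_F(y)\le1,\qquad\|y-p_F\|\le\big(1-\mu_F(y)\big)\operatorname{diam}Y. \tag{4.1}$$
Indeed, for a finite convex combination the $\mu_F(y)$ are its coefficients, and the inequalities pass to limits.

Put $\gamma_F=2^{-j(F)}\eta_{j(F)}$, and define
$$c(y)=-\sum_{j\ge1}2^{-j}\langle y,e_j\rangle=-\sum_G\gamma_G\,\mu_G(y),$$
$$K_n=\{y\in\Delta:\ \mu_G(y)=0\text{ whenever }n\notin G\}.$$
Then $0\in X$ and $p_F\in X_F$. If $y\in X_F$, then $\mu_G(y)=0$ unless $G\supseteq F$. Also $\gamma_G<\gamma_F$ when $G\supsetneq F$. By (4.1), $c(y)\ge-\gamma_F$, with equality only for $y=p_F$. Thus (U) holds, with $x_F=p_F$.

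If $|F_k|$ tends to infinity with bounded increments, then $\lfloor\sqrt{|F_k|}\rfloor$ takes every sufficiently large integer value. So $\langle x_{F_k},e_0\rangle$ equals each of $0$ and $\eta_0$ infinitely often. □

**Corollary 4.6.** For a non-empty compact convex subset $Y$ of a metrizable locally convex space, the following are equivalent:

(i) $Y$ is finite dimensional.

(ii) Every feasible problem on $Y$ with a continuous convex cost and countably many closed convex constraints has a convergent ordering.

In particular, (ii) fails for the space of cumulative production functions of [16, section 5].

## 5. The set of attainable limits

Assume (U), and let $\Sigma$ be the set of limits of $x_{\sigma[n]}$ over all convergent orderings $\sigma$. For a convergent series in $\mathbb R^d$, the corresponding set is an affine subspace, by the Lévy–Steinitz theorem [6]. For convex programs the answer is very different.

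Recall that a subset of a Polish space is *analytic* if it is empty or is a continuous image of $\mathbb N^{\mathbb N}$. Projections of Borel sets in products of Polish spaces are analytic, and $[0,1]$ has analytic subsets that are not Borel (Kechris [7, section 14]).

**Theorem 5.1.** (i) If the constraints are convex of finite rank, $c$ is quasiconvex, and (U) holds, then $\Sigma$ is a non-empty analytic subset of $X^*$.

(ii) For every non-empty analytic $A\subseteq[0,1]^k$ there is a problem on $Y=[0,1]^{k+2}$, with linear cost and closed convex constraints, that satisfies (U) and has
$$X^*=[0,1]^k\times\{(0,0)\},\qquad\Sigma=A\times\{(0,0)\}.$$

The proof of (ii) labels a tree by points of $A$ and assigns a default point elsewhere. Filipów, Kwela and Leonetti [3, section 9] use such a labeling to realize analytic sets as ideal limit points of sequences. Here the constraints must also force the ordering to follow a branch.

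*Proof.* (i) Theorem 4.2 and lemma 2.1 give $\emptyset\ne\Sigma\subseteq X^*$. The orderings form a Borel subset of $\mathbb N^{\mathbb N}$, and each map $\sigma\mapsto x_{\sigma[n]}$ is locally constant. Hence $\{(\sigma,x):x_{\sigma[n]}\to x\}$ is Borel, and $\Sigma$ is its projection.

(ii) (*The tree.*) Let $f:\mathbb N^{\mathbb N}\to A$ be continuous and onto. List the finite sequences of positive integers as $s_1,s_2,\ldots$, with each sequence after its proper initial segments. Write $m\lhd n$ if $s_n$ is obtained by appending one term to $s_m$. Put $a_n=f(s_n,1,1,\ldots)$, and fix $a_0\in A$. For $m<n$ let
$$\xi(m,n)=\begin{cases}a_n,& m\lhd n,\\ a_0,&\text{otherwise.}\end{cases}$$

(*The program.*) Write points of $Y$ as $(u,y,z)$ with $u\in[0,1]^k$, and let the cost be $-z$. The intervals $J_m=[2^{-m},\tfrac32\,2^{-m}]$ are disjoint. So for each $n$ there is a $C^2$ map $\gamma_n:[0,1]\to[0,1]^k$ equal to $\xi(m,n)$ on $J_m$ for every $m<n$.

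For sufficiently large $R_n$, the function
$$-|u-\gamma_n(y)|^2-R_n(2-y)^2$$
is strictly increasing in $y$ on $[0,1]^{k+1}$. For large $R_n$ it is also concave, because its second derivative in the direction $(p,q)$ is
$$-2|p-q\gamma_n'(y)|^2+2q^2\big(\langle u-\gamma_n(y),\gamma_n''(y)\rangle-R_n\big).$$
Multiply it by a positive constant and add a constant to obtain a function $\psi_n$ with values in $[1,2]$. Put $\alpha_n=2^{-n^2}$ and
$$K_n=\big\{(u,y,z)\in Y:\ z\le\alpha_n\psi_n(u,y),\ \ y\le2^{-n}+z/\alpha_n\big\}.$$
These sets are closed and convex, and $X=X^*=[0,1]^k\times\{(0,0)\}$.

(*The optima.*) Let $F\in I$ have largest element $n$ and, if $|F|\ge2$, second largest element $m$. The points $(u,0,\alpha_n)$ are feasible for $(P_F)$. So every optimum lies in the slab $\alpha_n\le z\le2\alpha_n$.

On this slab the second inequality of $K_n$ is automatic. Moreover, for $l<n$,
$$z/\alpha_l\le2\alpha_n/\alpha_{n-1}=2^{2-2n}\le2^{-n}.$$
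Hence the first inequality of $K_l$ is automatic for $l<n$, and the second inequality of $K_m$ implies that of $K_l$ for $l<m$. On the slab, the constraints of $(P_F)$ thus reduce to
$$z\le\alpha_n\psi_n(u,y),\qquad y\le\bar y(z),$$
where $\bar y(z)=2^{-m}+z/\alpha_m\in J_m$. If $F=\{n\}$, take $\bar y=1$ instead.

At an optimum we must have $y=\bar y(z)$ and $u=\gamma_n(\bar y(z))$. Otherwise, changing $(u,y)$ to these values would strictly increase $\psi_n$, after which $z$ could be increased. The optimal value of $z$ is unique, so (U) holds. For $|F|\ge2$ we obtain
$$x_F=\big(\xi(m,n),y,z\big),\qquad y\in J_m,\quad z\le2\alpha_n.$$
Along any ordering, $m$ and $n$ tend to infinity, so $y$ and $z$ tend to $0$.

(*The limits.*) Suppose $x_{\sigma[i]}\to(a,0,0)$. If $a=a_0$, then $a\in A$. If $a\ne a_0$, then the two largest elements $m<n$ of $\sigma[i]$ satisfy $m\lhd n$ for all large $i$. Whenever the maximum changes, the old maximum becomes the second largest element. So the successive maxima eventually form a chain $n_1\lhd n_2\lhd\cdots$. The sequences $s_{n_i}$ are then initial segments of a single $\beta\in\mathbb N^{\mathbb N}$, and $a=\lim a_{n_i}=f(\beta)\in A$.

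Conversely, let $\beta\in\mathbb N^{\mathbb N}$, and let $n_1\lhd n_2\lhd\cdots$ index its initial segments. List $n_1$ first. At stage $i=1,2,\ldots$, list $n_{i+1}$ and then all unlisted numbers below $n_i$. Throughout stage $i$, the two largest listed numbers are $n_i$ and $n_{i+1}$. The optima therefore converge to $(f(\beta),0,0)$. □

**Remarks.** (i) In particular, $\Sigma$ need not be Borel for a convex program in three variables.

(ii) The picture changes if several constraints may be imposed at once. Assume the hypotheses of theorem 5.1(i), with rank at most $d$, and let $x$ be any cluster point of the net $\{x_F\}$. Choose non-empty sets $G_1\subseteq G_2\subseteq\cdots$ in $I$ with union $\mathbb N$ and $x_{G_i}\to x$. By lemma 4.1, $G_{i+1}$ has a non-empty subset $B$ with at most $d$ elements and the same optimal value. By (U), $x_F=x_{G_{i+1}}$ whenever $B\subseteq F\subseteq G_{i+1}$. Adding $B$ in one step and the remaining elements singly, we attain $x$ with at most $d$ new constraints per step.

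## 6. An application to infinite horizon optimization

We return to an arbitrary compact metric space $Y$, with no convexity assumptions. This covers infinite horizon problems, whose constraints generally have infinite rank. A convergent ordering still exists if dropping constraints breaks the ties in the following sense.

**Theorem 6.1.** Suppose there is an infinite $M\subseteq\mathbb N$ such that, for every infinite $R\subseteq M$, the set $X^*_{\mathbb N\setminus R}$ is a single point $x(R)$. Then there is an ordering $\sigma$ for which $X^*_{\sigma[n]}$ converges to a single point of $X^*$.

*Proof.* Regard the infinite subsets of $M$ as a subspace of $\{0,1\}^{\mathbb N}$. The theorem of Galvin and Prikry [4] states that if this space is partitioned into finitely many Borel sets, then some infinite subset of $M$ has all its infinite subsets in one part.

Choose a point $y_F\in X_F^*$ for each $F\in I$. By lemma 2.1, $x(R)=\lim_k y_{[k]\setminus R}$. So $x(\cdot)$ is a pointwise limit of locally constant maps, and is therefore Borel.

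For each $j$, partition $Y$ into finitely many Borel sets of diameter at most $1/j$. Repeated use of the Galvin–Prikry theorem gives infinite sets $M\supseteq M_1\supseteq M_2\supseteq\cdots$ such that the points $x(R)$, for infinite $R\subseteq M_j$, are within $1/j$ of one another. Choose $m_1<m_2<\cdots$ with $m_j\in M_j$, and put $R_j=\{m_j,m_{j+1},\ldots\}$. The sequence $x(R_j)$ is Cauchy; let $\bar x$ be its limit.

Put $G_{j,k}=\{m_1,\ldots,m_{j-1}\}\cup([k]\setminus R_1)$. As $k$ increases, these sets increase to $\mathbb N\setminus R_j$. By lemma 2.1 there are $k_1<k_2<\cdots$ such that all of $X^*_{G_{j,k}}$ lies within $1/j$ of $x(R_j)$ whenever $k\ge k_j$. List the sets $G_{j,k}$, $k_j\le k\le k_{j+1}$, for $j=1,2,\ldots$ in turn. They form a unit chain along which the optimal sets converge to $\{\bar x\}$. By lemma 2.1, $\bar x\in X^*$. □

Some hypothesis of this kind is needed even for very small dynamic programs.

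Consider a machine with two modes, $0$ and $1$. A strategy chooses the initial mode and, in each period $t=1,2,\ldots$, one of four actions: wait, do job A, do job B, or sell the machine.

- Waiting earns nothing and leaves the mode unchanged.
- Either job earns $1$ and switches the mode.
- Selling earns $2$ in mode $0$ and nothing in mode $1$. After a sale, only waiting is possible.

Earnings in period $t$ are discounted by $\alpha^t$, where $\alpha=1/4$, and $c$ is minus the total discounted earnings. The strategy space $Y$ is a closed subset of a product of finite sets, and $c$ is continuous.

There are two constraints for each period $t$. The constraint $K_{2t-1}$ forbids job A and selling in that period, and $K_{2t}$ forbids job B and selling. The data are stationary, and there are three states, counting "sold". The problem $(P)$ has two feasible strategies, both optimal: choose either mode and wait forever.

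**Theorem 6.2.** This problem satisfies (U), and it has no convergent ordering.

*Proof.* Given $F\in I$, call a period *open* if neither of its constraints is in $F$, and *half-open* if exactly one is. Let $\tau$ be the first open period, and let $H$ be the set of half-open periods before $\tau$. No sale is allowed before $\tau$, and exactly one job is allowed in each period of $H$.

We claim that the unique optimum does the allowed job in each period of $H$ and sells at $\tau$ in mode $0$. Its initial mode is then the parity of $|H|$, and it earns $\sum_{t\in H}\alpha^t+2\alpha^\tau$.

To prove the claim, note that $\alpha^t+2\alpha^{t+1}<2\alpha^t$. It follows that no strategy earns more than $2\alpha^t$ from period $t$ onward. A strategy that first omits a job at some $t\in H$ earns at most $2\alpha^{t+1}<\alpha^t$ from then on, so it is strictly worse. A strategy that does all these jobs but does not sell at $\tau$ in mode $0$ earns at most $\alpha^\tau+2\alpha^{\tau+1}<2\alpha^\tau$ from $\tau$ onward, so it is strictly worse as well. This proves the claim and (U).

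Now fix an ordering. Along it, $\tau$ is non-decreasing and tends to infinity. So infinitely many periods are, at some time, the first open period. When such a period receives its first constraint, it becomes a member of $H$. It receives its second constraint at a later step. At that step $\tau$ does not change and $|H|$ decreases by one, so the optimal initial mode changes. This happens infinitely often, and hence the optima diverge. □

**Remarks.** (i) If the constraints are imposed in chronological pairs, then $H$ is always empty and the optima converge.

(ii) The example has a linear version. Replace $Y$ by the probability measures $\nu$ on $Y$, with cost $\int c\,d\nu$ and constraints $\nu(Y\setminus K_n)\le0$. These constraints are continuous and linear, because each $K_n$ is open and closed. The unique optimum of each finite relaxation is the point mass at $x_F$.

(iii) The space $Y$ embeds in the Cantor set, and $c$ extends continuously to $[0,1]$. So the convexity assumptions in theorem 4.2 cannot simply be dropped, even in dimension one.
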